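\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{De}{Definition}[section]
\newtheorem{expl}{Example}[section]
\newtheorem{assp}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{The optimal dimension-free delay bound in the feedback control of McKean-Vlasov stochastic differential equations with common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider McKean-Vlasov stochastic differential equations with common noise whose coefficients are globally Lipschitz and vanish at the origin, under the control $-\alpha X(t-\tau)$. Chen, Li and Yuan gave a sufficient bound on $\tau$ and a mean-square decay rate in terms of $\alpha$, a growth constant $C$ and a monotonicity constant $D$. We determine the best possible delay bound $\tau_\star$ and the best possible Lyapunov exponent in terms of the same constants. Optimality refers to the whole class, in which the dimension and the Lipschitz constant are arbitrary. Both quantities are given by a scalar frequency integral with two multipliers. For $\tau<\tau_\star$ every system of the class is exponentially stable, in mean square and almost surely. For $\tau>\tau_\star$ some system of the class grows exponentially almost surely. The same threshold governs mean-square boundedness. If $\alpha>D$, then $\tau_\star\ge\frac2\alpha\arctan\frac{\alpha-D}{\alpha+D+4C}$, which is $38$ times the earlier bound in the example of Chen, Li and Yuan.
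\end{abstract}

\section{Introduction}

A McKean-Vlasov stochastic differential equation (MV-SDE) with common noise describes one particle of a large population that shares a source of randomness $W^0$, see \cite{CD}. If the particle is steered by a linear feedback with gain $\alpha>0$ and lag $\tau>0$, the equation reads
\begin{equation}\label{sys}
\dd X(t)=\big(f(X(t),\mu_t)-\alpha X(t-\tau)\big)\dd t+g(X(t),\mu_t)\dd W_t+g^0(X(t),\mu_t)\dd W^0_t,
\end{equation}
where $\mu_t=\mathcal L^1(X(t))$ is the conditional law of $X(t)$ given the common noise.

Stabilization by delay feedback was studied for hybrid SDEs in \cite{MLH,HLDM}, and feedback from discrete observations was studied for MV-SDEs in \cite{WHGY}. The work closest to ours is that of Chen, Li and Yuan \cite{CLY}. They treat Lipschitz coefficients with a growth constant $C$ and a monotonicity constant $D$ (Assumptions \ref{A1} and \ref{A2} below, with $c_0=0$). Their Theorem 5.1 gives mean-square exponential stability of \eqref{sys}, with an explicit rate, if $\alpha>D$ and $\tau<\tau^{**}$. Here $\tau^{**}$ is the largest $\tau$ with
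\begin{equation}\label{old}
24\alpha^2\tau^2\le1,\qquad 8C^2\tau+4(2C^2+\alpha^2)\tau^2\le\frac{(\alpha-D)^2}{6\alpha^2}.
\end{equation}
The same authors later proved a Razumikhin theorem for functional equations with common noise \cite{CLY2}. All these criteria are sufficient conditions. Necessary and sufficient conditions are known for individual linear delay equations \cite{AMR,AT}, but we know of none for the nonlinear class of \cite{CLY}.

Our aim is to find the strongest conclusion about the delay and the decay rate that can be drawn from $\alpha$, $C$ and $D$. Definition \ref{def} introduces two numbers $\Lambda(\alpha,\tau,C,D)$ and $\tau_\star(\alpha,C,D)$. Under the hypotheses on the coefficients used in \cite{CLY}, we prove the following.
\begin{itemize}
\item The supremum of the mean-square Lyapunov exponents over the class is $2\Lambda$, and that of the almost sure exponents is $\Lambda$. Moreover $\Lambda<0$ for $\tau<\tau_\star$ and $\Lambda>0$ for $\tau>\tau_\star$ (Theorem \ref{main}).
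\item The number $\tau_\star$ is also the exact threshold for mean-square boundedness when the coefficients need not vanish at the origin (Theorem \ref{bdd}).
\item For $\alpha>D$ there is a closed-form lower bound for $\tau_\star$ that always exceeds $2\tau^{**}$. It is asymptotically exact as $\alpha\to\infty$ and, if $D+2C\le4C^2$, also as $\alpha\downarrow D$. In the latter limit it has order $\alpha-D$, whereas $\tau^{**}$ has order $(\alpha-D)^2$ (Theorem \ref{explicit}).
\end{itemize}
Like the bounds of \cite{CLY}, ours involve neither the dimension nor the Lipschitz constant, and they are optimal among bounds of this kind. We do not claim optimality for a fixed dimension, a fixed Lipschitz constant or a given equation. The case $\tau=\tau_\star$ is not treated.

Several tools come from robust control. The separation argument of Lemma \ref{alt} is the lossless S-procedure of \cite{MT}; see \cite{UP} for stochastic systems. The integral \eqref{ent} is the $H_\infty$ entropy of \cite{MG}. The idea that a multiplier test becomes exact when the dimension is left free appears in \cite{KS} for deterministic Lur'e systems. The S-procedure only yields signals that satisfy time-integrated constraints. The two main new steps are to convert such signals into autonomous Lipschitz coefficients that satisfy pointwise constraints (Theorem \ref{real}), and to prove that the criterion is monotone in the delay (Lemma \ref{mono}).

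Section 2 fixes the notation and defines $\Lambda$ and $\tau_\star$. Section 3 proves the moment estimate. Section 4 constructs the extremal systems and studies the dependence on the delay. Section 5 treats boundedness, Section 6 treats stabilization and gives an example, and Section 7 concludes.

\section{Preliminaries}

We work on the product of two filtered spaces $\Omega^0$ and $\Omega^1$, which carry the $d$-dimensional Brownian motions $W^0$ and $W$. The augmented product filtration is $(\mathcal F_t)$, and $\mathbf W=(W,W^0)$. Integration over $\Omega^1$ is denoted by $\E^1$, and $\mathcal L^1(\xi)(\omega^0)$ is the law of $\xi(\omega^0,\cdot)$. The space $\mathcal P_2(\R^d)$ carries the Wasserstein distance $\mathbb W_2$. We put $m(\mu)=\mathbb W_2(\mu,\delta_0)$, so that $m(\mathcal L^1(\xi))^2=\E^1|\xi|^2$.

Matrices carry the trace norm, and $\mathbb C$ is identified with $\R^2$. The norm and the real inner product of $L^2(0,\infty)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. A hat denotes the Laplace transform, and $\mathbb H^2$ is the Hardy space of the right half-plane. The letter $K$ denotes constants that may change from line to line.

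For $a,b\in\mathbb C$ we call $z+a+be^{-z\tau}$ \emph{stable} if it has no zero with $\re z\ge0$. In this case the solutions of $\dot x=-ax-bx(\cdot-\tau)$ decay exponentially, uniformly for bounded initial data, and so does the fundamental solution \cite[Chapter 1]{HV}. Put
$$h(z)=z+\alpha e^{-z\tau},\qquad \lambda_0=\max\{\re z:h(z)=0\}.$$
The theorem of Hayes \cite{Hayes} says that, for real $a$, the function $h+a$ is stable if and only if
\begin{equation}\label{hayes}
a\ge\alpha,\qquad\text{or}\qquad |a|<\alpha\ \text{ and }\ \tau\sqrt{\alpha^2-a^2}<\arccos(-a/\alpha).
\end{equation}
In particular, $\lambda_0<0$ if and only if $\alpha\tau<\pi/2$.

Fix $C,D>0$. For $\lambda\in\R$ and $p,q\ge0$ we write
\begin{equation}\label{Hk}
\beta=\alpha e^{-\lambda\tau},\qquad H(z)=h(z+\lambda)+p,\qquad k=\sqrt{p^2+2pD+4C^2+8C^2q}.
\end{equation}
Thus $H(z)=z+\lambda+p+\beta e^{-z\tau}$. For $0\le\kappa\le\inf_\omega|H(i\omega)|$ let
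\begin{equation}\label{ent}
\cE(\kappa)=-\frac1{2\pi}\int_\R\log\Big(1-\frac{\kappa^2}{|H(i\omega)|^2}\Big)\dd\omega .
\end{equation}

\begin{De}\label{def}
Condition $(F_\lambda)$ holds if $\lambda>\lambda_0$ and there are $p,q\ge0$ such that
\begin{equation}\label{F}
\inf_{\omega\in\R}|H(i\omega)|\ge k\qquad\text{and}\qquad\cE(k)\le p+q .
\end{equation}
With the convention $\sup\varnothing=0$, we define
$$\Lambda=\inf\{\lambda:(F_\lambda)\text{ holds}\},\qquad \tau_\star=\sup\{\tau>0:(F_0)\text{ holds for the delay }\tau\}.$$
\end{De}

Lemma \ref{alt} will show that $\Lambda$ is finite.

\begin{lem}\label{rouche}
If $\lambda>\lambda_0$ and $\inf_\omega|H(i\omega)|\ge k$, then $H+\zeta$ is stable for every complex $\zeta$ with $|\zeta|<k$.
\end{lem}
\begin{proof}
These functions have no imaginary zeros, and their zeros in the right half-plane lie in a fixed bounded set. By Rouch\'e's theorem the number of such zeros does not depend on $\zeta$. Since $p<k$, we may take $\zeta=-p$, and then there are none.
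\end{proof}

\section{The energy identity and the moment estimate}

We use the hypotheses of \cite{CLY}.

\begin{assp}\label{A1}
The maps $f$, $g$ and $g^0$ are globally Lipschitz on $\R^d\times\mathcal P_2(\R^d)$.
\end{assp}

\begin{assp}\label{A2}
For a constant $c_0\in\{0,1\}$ and all $(x,\mu)$,
\begin{align*}
|f(x,\mu)|\vee|g(x,\mu)|\vee|g^0(x,\mu)|&\le C\big(c_0+|x|+m(\mu)\big),\\
2\langle x,f(x,\mu)\rangle+|g(x,\mu)|^2+|g^0(x,\mu)|^2&\le D\big(c_0+|x|^2+m(\mu)^2\big).
\end{align*}
\end{assp}

The value $c_0=1$ is used for boundedness and $c_0=0$ for stabilization. The initial datum is a continuous $\mathcal F_0$-measurable path $\xi$ on $[-\tau,0]$ with $\E\sup|\xi|^2<\infty$. Under Assumption \ref{A1}, Picard iteration gives a unique solution of \eqref{sys}, and $\E\sup_{t\le T}|X(t)|^2<\infty$ for all $T$. For constant $\xi$ this is \cite[Theorem 3.1]{CLY}, and the same proof covers our data.

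We begin with an identity for the linear part of the equation. Let $H$ be stable, let $r$ be its fundamental solution, so that $\hat r=1/H$, and let $0<\kappa<\inf|H(i\omega)|$. Put
\begin{equation}\label{S}
w(\omega)=-\log\Big(1-\frac{\kappa^2}{|H(i\omega)|^2}\Big),\qquad S(z)=\frac1{2\pi}\int_\R\frac{w(\omega)}{z-i\omega}\dd\omega\quad(\re z>0).
\end{equation}
The function $w$ is even, nonnegative, bounded and integrable. Hence $S\in\mathbb H^2$, and $2\re S$ is the Poisson integral of $w$. Also $zS(z)\to\cE(\kappa)$ as $z\to+\infty$ along the real axis. It follows that $e^{\pm S}$ are bounded and $e^{\pm S}-1\in\mathbb H^2$. Let $\ell\in L^2(0,\infty)$ be the real function with $\hat\ell=1-e^{-S}$.

\begin{lem}\label{energy}
Let $y_0$ be square integrable and $\mathcal F_0$-measurable. Let $U$ and $\Gamma$ be square integrable progressive processes that vanish after a deterministic time. Define
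$$Y(t)=r(t)y_0+\int_0^tr(t-s)\big(U(s)\dd s+\Gamma(s)\dd\mathbf W_s\big),$$
and define $Z$ in the same way with $\ell$ in place of $r$. Then
\begin{equation}\label{id}
\kappa^2\E\|Y\|^2-\E\|U\|^2=\cE(\kappa)\big(\E|y_0|^2+\E\|\Gamma\|^2\big)-\E\|U-Z\|^2 .
\end{equation}
For $\Gamma=0$ and deterministic data, \eqref{id} holds for every $U\in L^2(0,\infty)$.
\end{lem}
\begin{proof}
On the imaginary axis $|1-\hat\ell|^2=e^{-w}=1-\kappa^2|\hat r|^2$, that is, $\kappa^2|\hat r|^2+|\hat\ell|^2=2\re\hat\ell$. Extend $r$ and $\ell$ by zero to negative times. By Fourier inversion, $\ell$ has a bounded continuous version on $[0,\infty)$, and for $s,s'\ge0$,
\begin{equation}\label{ker}
\int_0^\infty\big(\kappa^2r(t-s)r(t-s')+\ell(t-s)\ell(t-s')\big)\dd t=\ell(|s-s'|).
\end{equation}
Moreover $\ell(0)=\lim_{z\to+\infty}z\hat\ell(z)=\cE(\kappa)$. We expand the squares and use \eqref{ker}, the It\^o isometry and the stochastic Fubini theorem. This gives
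\begin{align*}
\kappa^2\E\|Y\|^2+\E\|Z\|^2={}&\ell(0)\big(\E|y_0|^2+\E\|\Gamma\|^2\big)+2\E\int_0^\infty\langle U(s),\ell(s)y_0\rangle\dd s\\
&+2\E\int_0^\infty\Big\langle U(s),\int_0^s\ell(s-s')U(s')\dd s'\Big\rangle\dd s\\
&+2\E\int_0^\infty\Big\langle U(s),\int_0^\infty\ell(|s-s'|)\Gamma(s')\dd\mathbf W_{s'}\Big\rangle\dd s .
\end{align*}
Since $U(s)$ is $\mathcal F_s$-measurable, the range $s'>s$ contributes nothing to the last term. The three integrals therefore add up to $2\E(U,Z)$, and \eqref{id} follows. The last assertion follows by truncation, because $\hat r$ and $\hat\ell$ are bounded.
\end{proof}

Write $F(t)=f(X(t),\mu_t)$ and $G(t)=(g,g^0)(X(t),\mu_t)$. We have $\E\,m(\mu_t)^2=\E|X(t)|^2$. Hence Assumption \ref{A2} and the inequalities of Minkowski and Young give, at each time $t$,
\begin{equation}\label{mean}
\begin{gathered}
\E|F|^2\le4C^2\E|X|^2+\mathfrak e(t),\qquad \E|G|^2\le8C^2\E|X|^2+\mathfrak e(t),\\
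2\E\langle X,F\rangle+\E|G|^2\le2D\E|X|^2+\mathfrak e(t).
\end{gathered}
\end{equation}
Here $\mathfrak e=0$ if $c_0=0$. If $c_0=1$, we may take $\mathfrak e(t)=\eta\E|X(t)|^2+K_\eta$ for any $\eta>0$.

\begin{thm}\label{moment}
Let Assumption \ref{A1} and $(F_\lambda)$ hold, and let \eqref{mean} hold with a locally integrable $\mathfrak e\ge0$. Then for all $t\ge0$,
$$\E|X(t)|^2\le Ke^{2\lambda t}A(t),\qquad A(t):=\E\sup|\xi|^2+\int_0^te^{-2\lambda s}\mathfrak e(s)\dd s ,$$
where $K$ depends only on $\alpha,\tau,C,D$ and $\lambda$.
\end{thm}
\begin{proof}
Fix $p,q$ as in \eqref{F}. By Lemma \ref{rouche}, $H$ is stable. Put $Y=e^{-\lambda t}X$, $U=e^{-\lambda t}(F+pX)$ and $\Gamma=e^{-\lambda t}G$. Then
\begin{equation}\label{Y}
\dd Y=\big(U-(\lambda+p)Y-\beta Y(t-\tau)\big)\dd t+\Gamma\dd\mathbf W .
\end{equation}
Adding the inequalities \eqref{mean} with the weights $1,q,p$, we get
\begin{equation}\label{sum}
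\E|U|^2+(p+q)\E|\Gamma|^2\le k^2\E|Y|^2+(1+p+q)e^{-2\lambda t}\mathfrak e(t).
\end{equation}
For $t\le\tau$, the Gronwall inequality gives $\E|Y(t)|^2\le KA(t)$. Hence also $\E\int_0^\tau|U|^2\dd t\le KA(\tau)$.

Fix $T\ge\tau$, and let $Y^T$ solve \eqref{Y} with $U$ and $\Gamma$ replaced by zero after time $T$. In the variation of constants formula, the initial path acts as an extra input $U_0(t)=-\beta Y(t-\tau)\mathbf 1_{[0,\tau]}(t)$. Apply Lemma \ref{energy}, let $\kappa\uparrow k$, and use \eqref{sum}:
\begin{align*}
k^2\E\|Y^T\|^2&\le\E\int_0^T|U+U_0|^2\dd t+(p+q)\Big(\E|Y(0)|^2+\E\int_0^T|\Gamma|^2\dd t\Big)\\
&\le k^2\E\int_0^T|Y|^2\dd t+KA(T).
\end{align*}
Since $Y^T=Y$ up to time $T$, we obtain $\E\int_T^\infty|Y^T|^2\dd t\le KA(T)$. For $0\le s\le\delta\le\tau$ we have
$$Y(T)=e^{(\lambda+p)s}Y^T(T+s)+\beta\int_0^se^{(\lambda+p)s'}Y(T+s'-\tau)\dd s'.$$
Squaring and averaging over $s\in[0,\delta]$ yields, with $K$ independent of $\delta$,
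$$\E|Y(T)|^2\le K\delta^{-1}A(T)+K\delta^2\sup_{0\le t\le T}\E|Y(t)|^2 .$$
Choose $\delta$ with $K\delta^2\le1/2$ and take the supremum over $T$ in a bounded interval. As $A$ is nondecreasing, the assertion follows.
\end{proof}

\section{The extremal systems and the dependence on the delay}

We first express $(F_\lambda)$ through quadratic forms. Let $\mathcal X$ be the Sobolev space of functions $x:[0,\infty)\to\mathbb C$ with $x,\dot x\in L^2$. We set $x(t)=0$ for $t<0$, so $x$ may jump at $0$. For $\lambda>\lambda_0$, the \emph{input} of $x$ is
$$u(t)=\dot x(t)+\lambda x(t)+\beta x(t-\tau),\qquad t>0 .$$
Since $h(\cdot+\lambda)$ is stable, $x\mapsto(x(0),u)$ is an isomorphism of $\mathcal X$ onto $\mathbb C\times L^2$. Define
\begin{gather*}
Q_1(x)=4C^2\|x\|^2-\|u\|^2,\qquad Q_2(x)=8C^2\|x\|^2-|x(0)|^2,\\
Q_3(x)=2D\|x\|^2-2(x,u)-|x(0)|^2 .
\end{gather*}
Because $2(x,\dot x)=-|x(0)|^2$, we also have
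\begin{equation}\label{Q3}
Q_3(x)=2(D-\lambda)\|x\|^2-2\beta\,(x,x(\cdot-\tau)).
\end{equation}
A finite family $(x_l)$ in $\mathcal X$ is called \emph{feasible at $\lambda$} if $\sum_lQ_i(x_l)>0$ for $i=1,2,3$.

\begin{lem}\label{forms}
Let $\lambda>\lambda_0$ and $p,q\ge0$. Then \eqref{F} holds if and only if $Q_1+qQ_2+pQ_3\le0$ on $\mathcal X$.
\end{lem}
\begin{proof}
With $U=u+px$, the form equals $k^2\|x\|^2-\|U\|^2-(p+q)|x(0)|^2$. If \eqref{F} holds, then $H$ is stable and $x=x(0)r+r*U$. Letting $\kappa\uparrow k$ in \eqref{id} shows that the form is nonpositive.

Conversely, let the form be nonpositive. Take $\phi\in C_c^\infty(0,\infty)$ with $\|\phi\|=1$, and put
\begin{equation}\label{packet}
x_n(t)=n^{-1/2}\phi(t/n)e^{i\omega t}.
\end{equation}
The inputs satisfy $\|u_n-h(\lambda+i\omega)x_n\|\to0$. Hence $|H(i\omega)|\ge k$ for all $\omega$, and $H$ is stable by Lemma \ref{rouche}. For $\kappa<k$ choose $x(0)=1$ and $\hat U=e^S-1$. Then $\hat Z=\hat\ell(1+\hat U)=\hat U$, so \eqref{id} gives $\cE(\kappa)=\kappa^2\|x\|^2-\|U\|^2\le p+q$. Monotone convergence completes the proof.
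\end{proof}

\begin{lem}\label{alt}
Let $\lambda_1>0$ be the root of $\lambda-\alpha e^{-\lambda\tau}=D$. Then $\lambda_0<\Lambda\le\lambda_1$. If $\lambda_0<\lambda<\lambda_1$ and $(F_\lambda)$ fails, there is a family that is feasible at $\lambda$.
\end{lem}
\begin{proof}
Every zero of $h$ satisfies $\re z\le\alpha e^{-\tau\re z}$, so $\lambda_0<\lambda_1$. For $\lambda>\lambda_1$, \eqref{Q3} gives $Q_3\le-2(\lambda-\beta-D)\|x\|^2$, and then $Q_1+pQ_3\le0$ for large $p$. Thus $\Lambda\le\lambda_1$. Since $k\ge p+(2C\wedge D)$, condition $(F_\lambda)$ implies $|h(\lambda+i\omega)|\ge2C\wedge D$ for all $\omega$. This is false for $\lambda$ near $\lambda_0$, so $\Lambda>\lambda_0$.

Suppose that no family is feasible at some $\lambda\in(\lambda_0,\lambda_1)$. The finite sums of the vectors $(Q_1,Q_2,Q_3)(x)$ form a convex cone in $\R^3$ that misses the open positive orthant. By separation there are $a_1,a_2,a_3\ge0$, not all zero, with $\sum_ia_iQ_i\le0$ on $\mathcal X$. Along \eqref{packet} with $\omega=\pi/\tau$ we have $Q_2=8C^2>0$ and $Q_3\to2(D-\lambda+\beta)>0$. Hence $a_1>0$, and $(F_\lambda)$ holds by Lemma \ref{forms}.
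\end{proof}

The next theorem turns a feasible family into an equation of the form \eqref{sys}. At short regular intervals the noise creates an impulse of deterministic size and random direction in a separate pair of coordinates. The drift then makes this pair follow a rotated copy of some $x_l$. Sums over the coordinates thus become the time integrals in $Q_1,Q_2,Q_3$. To create the impulse we use the known fact that a planar martingale moving perpendicularly to its position, with deterministic speed, has a deterministic modulus (see, e.g., \cite{CR}).

\begin{thm}\label{real}
Let $\lambda>\lambda_0$, $\lambda\ne0$, and suppose that some family is feasible at $\lambda$. Then there are a dimension $d$, coefficients satisfying Assumptions \ref{A1} and \ref{A2} with $c_0=0$, and a constant deterministic initial datum, such that almost surely
\begin{equation}\label{two}
K^{-1}e^{\lambda t}\le|X(t)|\le Ke^{\lambda t}\qquad\text{for all }t\ge0 .
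\end{equation}
\end{thm}
\begin{proof}
Let $e_1$ be the first unit vector and let $B=\langle e_1,W+W^0\rangle/\sqrt2$, a scalar Brownian motion. We first construct $Z=e^{-\lambda t}X$ as the solution of a time-dependent equation
\begin{equation}\label{Z}
\dd Z=\big(\mathbf b(t,Z)-\lambda Z-\beta Z(t-\tau)\big)\dd t+\mathbf c(t,Z)\dd B .
\end{equation}

\emph{Step 1: preparation of the family.} We may assume, for some $T$, that each $x_l$ has an input $u_l\in C_c^\infty(0,T)$ and has no zero in $[0,T]$. Indeed, feasibility is an open condition, so we can first truncate the inputs at a large time $T$. The curve $x_l([0,T])$ is rectifiable and so has planar measure zero. Hence $x_l+\zeta$ has no zero in $[0,T]$ for some arbitrarily small $\zeta\in\mathbb C$. This shift is produced by adding $\zeta$ to $x_l(0)$ and $\zeta(\lambda+\beta\mathbf 1_{t>\tau})\mathbf 1_{[0,T]}$ to $u_l$. Finally we approximate the inputs in $L^2$ by elements of $C_c^\infty(0,T)$, which changes $x_l$ uniformly little. Now $x_l$ and $\dot x_l$ are bounded and decay exponentially.

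\emph{Step 2: one cell.} Fix a member $x$ of the family, with input $u$. Put $\delta=\min_{[0,T]}|x|$ and $n_a(y)=y/(|y|\vee a)$. For small $\eps>0$ and $y\in\mathbb C$ define
\begin{align*}
b(s,y)&=u(s)\,\overline{x(s)}\,|x(s)|^{-1}\,n_\delta(y), &&0\le s\le T,\\
c(s,y)&=i\,|x(0)|\,\eps^{-1/2}\sin\Big(\frac{\pi s}{2\eps}\Big)\,n_{\sqrt\eps/2}(y+\sqrt\eps), &&-2\eps\le s\le0,
\end{align*}
and let both vanish for all other $s$. They are bounded and Lipschitz in $(s,y)$. Let $y$ solve \eqref{Z} with the coefficients $b,c$ from time $-2\eps$ on, and suppose that $|y|\le\eps$ on $[-2\eps-\tau,-2\eps]$. We claim that almost surely, for a random $\zeta$ with $|\zeta|=1$,
\begin{equation}\label{cell}
|y(s)|\le K\quad(-2\eps\le s\le0),\qquad |y(s)-\zeta x(s)|\le K\sqrt\eps\,e^{-\theta s}\quad(s\ge0).
\end{equation}
Here $K$ and $\theta>0$ are deterministic and independent of $\eps$.

To see this, let $R=|y+\sqrt\eps|^2$ on $[-2\eps,0]$. Since $c$ is orthogonal to $y+\sqrt\eps$, It\^o's formula shows that $R$ has no martingale part and that $|\dot R-|c|^2|\le K(R+\eps)$. We have $R(-2\eps)=\eps(1+O(\sqrt\eps))$. For small $\eps$ the Gronwall inequality therefore gives $\eps/4\le R\le K$. The lower bound implies $|n_{\sqrt\eps/2}(y+\sqrt\eps)|=1$, so $\int_{-2\eps}^0|c|^2\dd s=|x(0)|^2$ and $R(0)=|x(0)|^2+O(\eps)$.

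Choose $\zeta$ so that $\zeta x(0)$ has the direction of $y(0)$, and put $\Delta=y-\zeta x$. Then $|\Delta(0)|+\int_{-\tau}^0|\Delta|\dd s\le K\sqrt\eps$. Since $b(s,\zeta x(s))=\zeta u(s)$, we have for $s>0$
$$\dot\Delta=b(s,y)-b(s,\zeta x)-\lambda\Delta-\beta\Delta(s-\tau).$$
The Lipschitz constant of $b$ does not depend on $\eps$, so $|\Delta|\le K\sqrt\eps$ on $[0,T+\tau]$. After time $T$ the term $b$ vanishes, and $\Delta$ decays exponentially because $\lambda>\lambda_0$. This proves \eqref{cell}.

\emph{Step 3: many cells.} Take $M=\lceil\eps^{-2}\rceil$ complex coordinates $y_0,\dots,y_{M-1}$ with zero initial paths. Let $t_n=(n+2)\eps$ for $n\ge0$, and give $y_j$ the coefficients
$$b_j(t,y)=\sum_{n\equiv j\ (\mathrm{mod}\ M)}b(t-t_n,y),\qquad c_j(t,y)=\sum_{n\equiv j\ (\mathrm{mod}\ M)}c(t-t_n,y).$$
Each cell is reused after the time $M\eps\ge1/\eps$. For small $\eps$, \eqref{cell} shows that $|y_j|\le\eps$ on the interval of length $\tau$ preceding each reuse. By induction, \eqref{cell} applies to every use, for the ages $s=t-t_n\in[-2\eps,M\eps-2\eps)$.

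At any time $t$, the ages of the cells already used form a grid of mesh $\eps$, and the other cells are zero. At most two ages are negative, and they differ by $\eps$. Comparing Riemann sums with integrals, and using $\sin^2+\cos^2=1$ for the last relation, we obtain
\begin{equation}\label{riem}
\begin{aligned}
\eps\sum_j|y_j|^2&=\int_0^t|x|^2\dd s+o(1), & \eps\sum_j|b_j|^2&=\int_0^t|u|^2\dd s+o(1),\\
\eps\sum_j\langle y_j,b_j\rangle&=\int_0^t\langle x,u\rangle\dd s+o(1), & \eps\sum_j|c_j|^2&\le|x(0)|^2 .
\end{aligned}
\end{equation}
Here and below, $o(1)$ is almost surely bounded, uniformly in $t\ge0$, by a deterministic quantity that tends to $0$ with $\eps$. We carry out this construction for every $x_l$, and take all the $\sqrt\eps\,y_j$ as coordinates of $Z$.

\emph{Step 4: the initial period.} For a pair of functions $z,v:[0,\infty)\to\R^2$ put $s_0=\sum_l|x_l(0)|^2$ and
\begin{gather*}
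\varrho(t)=|z(t)|^2+\sum_l\int_0^t|x_l|^2\dd s,\qquad \varrho_1(t)=|v(t)|^2+\sum_l\int_0^t|u_l|^2\dd s,\\
\varrho_2(t)=\langle z(t),v(t)\rangle+\sum_l\int_0^t\langle x_l,u_l\rangle\dd s .
\end{gather*}
We seek a solution of $\dot z=v-\lambda z-\beta z(\cdot-\tau)$ and a number $\gamma>0$ such that, for all $t\ge0$,
\begin{equation}\label{slack}
\min\{4C^2\varrho-\varrho_1,\ 8C^2\varrho-s_0,\ 2D\varrho-2\varrho_2-s_0\}\ge2\gamma .
\end{equation}
By feasibility there are $\gamma$ and $T_0$ such that \eqref{slack} holds for $t\ge T_0$ when $z=v=0$. If $|v|\le(C\wedge\frac D2)|z|$, the pair $(z,v)$ adds at least a positive multiple of $|z|^2$ to each of the three terms. It is therefore enough to find such a pair with $z\ne0$ on $[0,T_0]$ and to multiply it by a large constant.

Take $v=(0,\phi)$ and the initial path $z(t)=(e^{-\lambda t},0)$. On $[j\tau,(j+1)\tau]$ the function $e^{\lambda t}z_1(t)$ is a polynomial of degree exactly $j+1$. So $z_1$ has finitely many zeros in $[0,T_0]$, and none in some interval $[0,t']$. Likewise, the fundamental solution $r_0$ of $h(\cdot+\lambda)$ does not vanish identically on any subinterval of $[0,\infty)$. For each of the zeros $t_*$ of $z_1$, the map $\phi\mapsto z_2(t_*)=(r_0*\phi)(t_*)$ is thus a nonzero linear functional on $C_c^\infty(0,t')$. Choose $\phi$ outside these finitely many kernels, and scale it so that $|\phi|\le(C\wedge\frac D2)|z_1|$. This gives \eqref{slack}. We add $z$ to the coordinates of $Z$, with $\mathbf b$-component $v(t)$ and no noise.

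\emph{Step 5: autonomous coefficients.} Add one more coordinate $Z_1$, placed first, with initial path $\eps e^{-\lambda t}$, no noise, and $\mathbf b_1(t)=\eps(\lambda+\alpha e^{-\lambda(t\wedge\tau)})$. Then $Z_1(t)=\eps$ for $t\ge0$. This completes \eqref{Z}. Extend $\mathbf b$ and $\mathbf c$ to $t<0$ by their values at $t=0$. They are bounded and Lipschitz on $\R\times\R^d$. For $y\in\R^d$ and $m\ge0$, let $\Sigma(t,y,m)$ be the minimum of
$$C^2(|y|+m)^2-|\mathbf b|^2,\qquad 2C^2(|y|+m)^2-|\mathbf c|^2,\qquad D(|y|^2+m^2)-2\langle y,\mathbf b\rangle-|\mathbf c|^2,$$
where $\mathbf b$ and $\mathbf c$ are evaluated at $(t,y)$. Put $m_t=(\E^1|Z(t)|^2)^{1/2}$. By \eqref{riem}, both $|Z(t)|^2$ and $m_t^2$ equal $\varrho(t)+o(1)$, and $\varrho$ is bounded. By \eqref{riem} and \eqref{slack} we can fix $\eps$ and $K_1$ so that, almost surely,
$$\Sigma(t,Z(t),m_t)\ge\gamma,\qquad |Z(t)|+m_t\le K_1\qquad\text{for all }t\ge0 .$$
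The function $\chi(t,y,m)=\min\{1,\ \Sigma_+/\gamma,\ (K_1+1-|y|-m)_+\}$ is Lipschitz and equals $1$ along the solution. For $x\in\R^d$ put $a=x_1/\eps$. If $a>0$, define
$$f(x,\mu)=a\,(\chi\mathbf b)(P),\qquad g(x,\mu)=g^0(x,\mu)=\frac a{\sqrt2}(\chi\mathbf c)(P)\,e_1^{\top},\qquad P=\Big(\frac{\log a}\lambda,\frac xa,\frac{m(\mu)}a\Big).$$
If $a\le0$, let all three coefficients vanish.

The functions $\chi\mathbf b$ and $\chi\mathbf c$ are bounded and Lipschitz, and they vanish for $|y|+m\ge K_1+1$. Hence the coefficients are $O(a)$ and have bounded derivatives in $(x,m(\mu))$ on $\{a>0\}$. Since $\mu\mapsto m(\mu)$ is Lipschitz, Assumption \ref{A1} holds. Assumption \ref{A2} with $c_0=0$ holds because $\Sigma>0$ wherever $\chi>0$, and $\chi^2\le\chi\le1$.

Finally, $X=e^{\lambda t}Z$ is constant on $[-\tau,0]$. Along $X$ we have $a=e^{\lambda t}$ and $P=(t,Z(t),m_t)$. So $X$ solves \eqref{sys}, and \eqref{two} follows from $\eps\le|Z|\le K_1$.
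\end{proof}

We now turn to the dependence on $\tau$. For real $a$, the next formula goes back to \cite{KM}.

\begin{lem}\label{var}
Let $a=a_1+ia_2$, and let $h+a$ be stable. Put $\nu=\sqrt{\alpha^2-a_1^2}$, which may be imaginary, and read $\nu^{-1}\sin\nu\tau$ as $\tau$ if $\nu=0$. Define
$$N(\tau)=\cos\nu\tau+a_1\frac{\sin\nu\tau}\nu,\qquad v(a)=\frac1{2\pi}\int_\R\frac{\dd\omega}{|h(i\omega)+a|^2}.$$
Then $N=2v(a)\,(N'+\alpha\cos a_2\tau)$, where $N'=\dd N/\dd\tau=a_1N-\alpha^2\nu^{-1}\sin\nu\tau$.
\end{lem}
\begin{proof}
Let $b=\alpha e^{ia_2\tau}$, and let $x$ be the fundamental solution of $\dot x=-a_1x-bx(\cdot-\tau)$. A shift of $\omega$ gives $v=\|x\|^2$. The function $\rho(t)=\int x(s+t)\overline{x(s)}\dd s$ satisfies $\rho(-t)=\overline{\rho(t)}$. With $y(t)=\rho(t-\tau)$, it follows that on $[0,\tau]$
$$\rho'=-a_1\rho-by,\qquad y'=a_1y+\bar b\rho .$$
Thus $y''=-\nu^2y$, and $v=y(\tau)=Ny(0)+\bar b\,v\,\nu^{-1}\sin\nu\tau$. Integrating $\frac{\dd}{\dd t}|x|^2$ over $(0,\infty)$ gives $1=2a_1v+2\re(by(0))$. Multiply this by $N$ and eliminate $Ny(0)$.
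\end{proof}

\begin{lem}\label{mono}
Suppose that $(F_0)$ holds for the delay $\tau_2$, and let $0<\tau_1<\tau_2$. Then, for the delay $\tau_1$, condition $(F_\lambda)$ holds for all $\lambda$ near $0$.
\end{lem}
\begin{proof}
Let $\lambda=0$, fix $p,q$ as in \eqref{F} for $\tau_2$, and indicate the delay by a subscript. Note that $\alpha\tau_2<\pi/2$.

\emph{Step 1: the first inequality in \eqref{F}.} For $\omega>0$ we have $|H_\tau(i\omega)|=|Re^{i\vartheta_\tau}+\alpha|$, where $R=|p+i\omega|$ and $\vartheta_\tau=\omega\tau+\arg(p+i\omega)$. Let $\omega_*$ solve $\vartheta_{\tau_2}=\pi$. Then $R(\omega_*)\ge\omega_*\ge\pi/(2\tau_2)>\alpha$. Let $\tau<\tau_2$. If $\omega\le\omega_*$, then $0<\vartheta_\tau<\vartheta_{\tau_2}\le\pi$, so $|H_\tau|>|H_{\tau_2}|\ge k$. If $\omega>\omega_*$, then $|H_\tau|>R(\omega_*)-\alpha=|H_{\tau_2}(i\omega_*)|\ge k$. Hence
\begin{equation}\label{strict}
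|H_\tau(i\omega)|>k\quad(\omega\ne0,\ \tau<\tau_2),\qquad H_\tau(0)=p+\alpha\ge k .
\end{equation}
By Lemma \ref{rouche}, $h_\tau+a$ is stable whenever $|a-p|<k$ and $\tau\le\tau_2$. The next two steps prove that
\begin{equation}\label{strictE}
\cE_{\tau_1}(k)<p+q .
\end{equation}

\emph{Step 2: the case $p\le\alpha$.} Taking $\omega=\pi/(2\tau_2)$ in \eqref{F} gives $k\le p+\omega-\alpha\le\pi/(2\tau_2)$. Expansion in powers of $\zeta/H$ shows that the area integral of $|H+\zeta|^{-2}$ over $|\zeta|<k$ equals $-\pi\log(1-k^2/|H|^2)$. Therefore
$$\cE_\tau(k)=\frac1\pi\int_{|a-p|<k}v_\tau(a)\,\dd a_1\dd a_2 .$$
Fix $a$ in this disc and $\tau\le\tau_2$, so that $|a_2\tau|<\pi/2$. We claim that $N>0$. For $a_1\ge0$ this follows from $\alpha\tau<\pi/2$. For $a_1<0$ the real point $a_1$ lies in the disc too, and \eqref{hayes} gives $N=\frac\alpha\nu\sin(\arccos(-a_1/\alpha)-\nu\tau)>0$. Lemma \ref{var} now implies $N'>-\alpha\cos a_2\tau$. Since $N'^2-NN''=\alpha^2$, it also gives
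$$\frac{\partial}{\partial\tau}\frac1{2v_\tau(a)}=-\frac\alpha{N^2}\big(\alpha+N'\cos a_2\tau+Na_2\sin a_2\tau\big)<0 .$$
So $v_\tau(a)$ increases strictly with $\tau$, and \eqref{strictE} follows.

\emph{Step 3: the case $p>\alpha$.} Fix $\kappa<k$, write $\cE=\cE_\tau(\kappa)$, and take $w$ and $S$ from \eqref{S}. From $|H|^2=\omega^2+p^2+\alpha^2+2\alpha(p\cos\omega\tau-\omega\sin\omega\tau)$ we compute
$$\big(p\omega\partial_\omega-(1+p\tau)\partial_\tau\big)|H|^2=2\omega^2(p+\alpha\cos\omega\tau).$$
The functions $w$, $\partial_\tau w$ and $\omega\partial_\omega w$ are $O(\omega^{-2})$. The chain rule and an integration by parts yield
\begin{equation}\label{flow}
(1+p\tau)\partial_\tau\cE+p\cE=\frac1\pi\int_\R V\dd\omega,\qquad V=(p+\alpha\cos\omega\tau)\Big(\frac{\omega^2}{|H|^2-\kappa^2}-\frac{\omega^2}{|H|^2}\Big)\ge0 .
\end{equation}
To bound the integral from below, define
$$\psi=\frac{ze^{S}}{H},\qquad J=e^{-z\tau}\,\frac{H(z)H(-z)-\kappa^2}{H(z)^2}\,e^{2S},\qquad \Xi=2(p+\alpha e^{-z\tau})\psi+\alpha J-p .$$
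These functions are bounded and analytic in the right half-plane, because $e^{-z\tau}H(-z)=(p-z)e^{-z\tau}+\alpha$. On the imaginary axis, $|\psi|^2=\omega^2/(|H|^2-\kappa^2)$, $|J|=1$ and $J\bar\psi=-e^{-z\tau}\psi$. Hence
\begin{equation}\label{square}
(p+\alpha\cos\omega\tau)|\psi|^2-\re\Xi=p|\psi-1|^2-\alpha\re\big[J(\bar\psi-1)^2\big]\ge0 .
\end{equation}
Let $\psi_0,J_0,\Xi_0$ be the same functions for $\kappa=0$ and $S=0$. On the axis, $\psi_0-1=-(p+\alpha e^{-z\tau})/H$ and $J_0=e^{-z\tau}\bar H/H$. So for $\kappa=0$ the middle expression in \eqref{square} equals $(p^2-\alpha^2)\re(1/H)$. By subtraction,
$$V\ge\re\Upsilon(i\omega),\qquad\text{where}\quad \Upsilon=\Xi-\Xi_0-\frac{p^2-\alpha^2}H .$$
The Poisson formula and $V\ge0$ give $z\re\Upsilon(z)\le\frac1\pi\int V\dd\omega$ for real $z>0$. As $z\to+\infty$, we have $z(\psi-\psi_0)\to\cE$, while $zJ$ and $zJ_0$ both tend to $\alpha$. Thus $\frac1\pi\int V\dd\omega\ge2p\cE-p^2+\alpha^2$.

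By \eqref{flow}, the function $\Psi=p(\cE-p)+\alpha^2$ satisfies $(1+p\tau)\partial_\tau\Psi\ge p\Psi$. So $\Psi/(1+p\tau)$ is nondecreasing in $\tau$. Letting $\kappa\uparrow k$, we get
$$p\big(\cE_{\tau_1}(k)-p\big)+\alpha^2\le\frac{1+p\tau_1}{1+p\tau_2}(pq+\alpha^2)<pq+\alpha^2,$$
which is \eqref{strictE}.

\emph{Step 4: conclusion.} If $q>0$, we decrease $q$ slightly. By \eqref{strict} and \eqref{strictE}, both inequalities in \eqref{F} are then strict for $\tau_1$. If $q=0$, apply Lemma \ref{forms} for $\tau_2$ to $x(t)=e^{-bt}$ with $b>0$. This gives
$$k^2\le p^2+\alpha^2+b^2+2\alpha(p-b)e^{-b\tau_2}.$$
For small $b$ the right side is less than $(p+\alpha)^2$. So $k<p+\alpha$, and again both inequalities are strict for $\tau_1$. By continuity and dominated convergence they persist for $\lambda$ near $0$.
\end{proof}

\begin{thm}\label{threshold}
If $\tau<\tau_\star$, then $(F_\lambda)$ holds for all $\lambda$ near $0$. If $\tau>\tau_\star$, then some family is feasible at some $\lambda>\lambda_0\vee0$.
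\end{thm}
\begin{proof}
The first assertion follows from Lemma \ref{mono}. Let $\tau>\tau_\star$. If $\lambda_0\ge0$, apply Lemma \ref{alt} to any $\lambda\in(\lambda_0,\Lambda)$. If $\lambda_0<0$, that lemma gives a family that is feasible at $0$. For fixed $x$ the numbers $Q_i(x)$ are continuous in $\lambda$, so this family is also feasible at small $\lambda>0$.
\end{proof}

\section{Boundedness control}

In this section the coefficients need not vanish at the origin. The following theorem gives the optimal delay bound in \cite[Theorem 4.1]{CLY}, where our constants $C,D$ are called $A,B$.

\begin{thm}\label{bdd}
If $0<\tau<\tau_\star$ and Assumptions \ref{A1} and \ref{A2} hold with $c_0=1$, then every solution of \eqref{sys} satisfies
$$\sup_{t\ge0}\E|X(t)|^2<\infty .$$
If $\tau>\tau_\star$, this fails for some system, in some dimension, that satisfies the same assumptions and has a constant initial datum.
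\end{thm}
\begin{proof}
Let $\tau<\tau_\star$. By Theorem \ref{threshold}, $(F_\lambda)$ holds for some $\lambda<0$. Put $y(t)=e^{-2\lambda t}\E|X(t)|^2$. Theorem \ref{moment} with $\mathfrak e=\eta\E|X|^2+K_\eta$ gives
$$y(t)\le K_\eta'e^{2|\lambda|t}+K\eta\int_0^ty(s)\dd s,$$
where $K$ does not depend on $\eta$. Choose $\eta$ with $K\eta<2|\lambda|$. The Gronwall inequality shows that $y(t)e^{-2|\lambda|t}$ is bounded, which is the first assertion. The second follows from Theorems \ref{threshold} and \ref{real}.
\end{proof}

\section{Stabilization}

We now take $c_0=0$ and prove the main result.

\begin{thm}\label{main}
Let $\alpha,\tau,C,D>0$, and let $\Lambda$ and $\tau_\star$ be as in Definition \ref{def}.
\begin{itemize}
\item[\rm(i)] If Assumptions \ref{A1} and \ref{A2} hold with $c_0=0$, then every solution of \eqref{sys} satisfies
$$\limsup_{t\to\infty}\frac1t\log\E|X(t)|^2\le2\Lambda,\qquad \limsup_{t\to\infty}\frac1t\log|X(t)|\le\Lambda\quad\text{a.s.}$$
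\item[\rm(ii)] For every $\eta>0$ there are $\lambda>\Lambda-\eta$, a dimension $d$, coefficients as in {\rm(i)} and a constant deterministic initial datum such that
$$\lim_{t\to\infty}\frac1t\log\E|X(t)|^2=2\lambda,\qquad \lim_{t\to\infty}\frac1t\log|X(t)|=\lambda\quad\text{a.s.}$$
\item[\rm(iii)] We have $\Lambda<0$ if $\tau<\tau_\star$, and $\Lambda>0$ if $\tau>\tau_\star$.
\end{itemize}
\end{thm}
\begin{proof}
(i) Whenever $(F_\lambda)$ holds, Theorem \ref{moment} with $\mathfrak e=0$ gives $\E|X(t)|^2\le Ke^{2\lambda t}$. By \eqref{mean} and Doob's inequality, $\E\sup_{n\le t\le n+1}|X(t)|^2\le Ke^{2\lambda n}$. The Chebyshev inequality and the Borel-Cantelli lemma then bound the almost sure exponent by $\lambda$. Now take the infimum over $\lambda$.

(ii) Choose $\lambda\ne0$ with $\lambda_0\vee(\Lambda-\eta)<\lambda<\Lambda$. Lemma \ref{alt} provides a feasible family, and Theorem \ref{real} provides the system.

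(iii) The first assertion follows from Theorem \ref{threshold}. If $\tau>\tau_\star$, Theorems \ref{threshold} and \ref{real} give a system that satisfies \eqref{two} with $\lambda>0$. Then $\Lambda\ge\lambda$ by (i).
\end{proof}

The next theorem gives estimates that do not require the integral \eqref{ent}.

\begin{thm}\label{explicit}
Let $\alpha>D$.
\begin{itemize}
\item[\rm(i)] With $\tau^{**}$ given by \eqref{old},
$$2\tau^{**}<\underline\tau:=\frac2\alpha\arctan\frac{\alpha-D}{\alpha+D+4C}\le\tau_\star\le\frac\pi{2\alpha}.$$
In particular, $\tau_\star\sim\underline\tau\sim\pi/(2\alpha)$ as $\alpha\to\infty$ with $C,D$ fixed.
\item[\rm(ii)] Let $D+2C\le4C^2$ and $\nu=\sqrt{\alpha^2-4C^2}$. Then every $\tau\in(0,\tau_\star)$ satisfies
\begin{equation}\label{nec}
D\cos\nu\tau+(\alpha^2+2CD)\frac{\sin\nu\tau}\nu\le\alpha .
\end{equation}
In this case $\tau_\star\sim\underline\tau\sim\dfrac{\alpha-D}{D(D+2C)}$ as $\alpha\downarrow D$ with $C,D$ fixed.
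\item[\rm(iii)] If $\lambda>\lambda_0$ and $h(\lambda)-\alpha\tau e^{-\lambda\tau}\big(h(\lambda)+2C\big)\ge D$, then $\Lambda\le\lambda$.
\end{itemize}
\end{thm}
\begin{proof}
We first record a property of a family $(x_l)$ that is feasible at $\lambda$. Scale it so that $\sum_l\|x_l\|^2=1$, and put
$$\rho(t)=\sum_l(x_l(\cdot+t),x_l),\qquad\phi(t)=\sum_l(u_l(\cdot+t),x_l).$$
The function $\rho$ is even. By the Cauchy-Schwarz inequality and $\sum_lQ_1(x_l)>0$, we have $|\rho|\le1$ and $|\phi|\le2C$. The definition of the input and \eqref{Q3} give
\begin{equation}\label{rho}
\rho'(t)=\phi(t)-\lambda\rho(t)-\beta\rho(\tau-t)\quad(0<t<\tau),\qquad \lambda+\beta\rho(\tau)<D .
\end{equation}

(i) The upper bound holds because $(F_0)$ requires $\lambda_0<0$. Suppose that $\alpha\tau<\pi/2$ and $(F_0)$ fails. By Lemma \ref{alt}, \eqref{rho} holds with $\lambda=0$ for some family. Let $\theta=\pi/4-\alpha\tau/2$ and $\varphi(t)=\sin(\theta+\alpha t)$. On $[0,\tau]$ we have $\varphi>0$ and $\varphi'(t)=\alpha\varphi(\tau-t)$. Multiplying the equation in \eqref{rho} by $\varphi$ and integrating by parts, we get
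$$\rho(\tau)\cos\theta-\sin\theta=\int_0^\tau\varphi\phi\,\dd t\ge-\frac{2C}\alpha(\cos\theta-\sin\theta).$$
Since $\alpha\rho(\tau)<D$, this gives $\tan\theta<(D+2C)/(\alpha+2C)$, which is equivalent to $\tau>\underline\tau$. So $(F_0)$ holds for $\tau=\underline\tau$, and $\tau_\star\ge\underline\tau$.

For the comparison with $\tau^{**}$ we use $\arctan y\ge\pi y/4$ on $[0,1]$, the inequality $\alpha+2C\le\sqrt{3(\alpha^2+2C^2)}$, and \eqref{old}:
$$\underline\tau\ge\frac{\pi}{4\sqrt3}\cdot\frac{\alpha-D}{\alpha\sqrt{\alpha^2+2C^2}}\ge\frac{\pi\sqrt{24}}{4\sqrt3}\,\tau^{**}>2\tau^{**}.$$

(ii) By Theorem \ref{threshold}, \eqref{F} holds at $\lambda=0$ for some $p,q$, and $p+q\ge\cE(k)>0$. By \eqref{hayes}, $h+2C$ is stable. Let $x$ be its fundamental solution. Then $u=-2Cx$, so
$$Q_1(x)=0,\qquad Q_2(x)=8C^2v(2C)-1\ge2(D+2C)v(2C)-1=Q_3(x).$$
Lemma \ref{forms} forces $Q_3(x)\le0$. As $N>0$, Lemma \ref{var} turns this into $N'+\alpha\ge(D+2C)N$, which is \eqref{nec}.

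The left side of \eqref{nec} equals $D+(\alpha^2+2CD)\tau+O(\tau^2)$, uniformly for $\alpha$ near $D$. Hence, for any $\eta>0$, \eqref{nec} fails at $\tau=(1+\eta)(\alpha-D)/(D(D+2C))$ once $\alpha$ is close to $D$. Together with (i), this proves the asymptotic formula.

(iii) Suppose that $\Lambda>\lambda$. By Lemma \ref{alt}, \eqref{rho} holds for some family. Since $\lambda>\lambda_0$, we have $h(\lambda)=\lambda+\beta>0$. Integration over $[0,\tau]$ gives
$$\rho(\tau)=1+\int_0^\tau\phi\,\dd t-h(\lambda)\int_0^\tau\rho\,\dd t\ge1-\tau\big(2C+h(\lambda)\big).$$
The hypothesis then yields $\lambda+\beta\rho(\tau)\ge D$, which contradicts \eqref{rho}.
\end{proof}

\begin{expl}
Consider the scalar system of \cite[Example 5.1]{CLY},
$$\dd y(t)=\big(3y(t)+\E^1y(t)-22y(t-\tau)\big)\dd t+\big(y(t)+\E^1y(t)\big)(\dd W_t+\dd W^0_t).$$
We use the constants chosen there: $\alpha=22$, $C=3$ and $D=11$. They give $\tau^{**}\approx5.696\times10^{-4}$, whereas $\underline\tau=\frac1{11}\arctan\frac{11}{45}\approx0.02179$. So the system is exponentially stable, in mean square and almost surely, on a range of delays that is $38$ times longer. At $\tau=0.0234$ the left side of \eqref{nec} is about $22.03>\alpha$. Therefore
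$$0.0217<\tau_\star\le0.0234 .$$

For $\tau=5\times10^{-4}$, the bound on the mean-square exponent in \cite{CLY} is $-1.363$. For this delay $\lambda_0<-11$. Indeed, a zero of $h$ with $\re z\ge-11$ would satisfy $|z|<23$ and hence $|z+22|=22|1-e^{-z\tau}|<1$, which is impossible. At $\lambda=-10.9$, the left side of the inequality in Theorem \ref{explicit}(iii) is about $11.03>D$. Hence
$$\limsup_{t\to\infty}\frac1t\log\E|y(t)|^2\le-21.8 .$$
\end{expl}

\section{Conclusions}

For globally Lipschitz MV-SDEs with common noise under the control $-\alpha X(t-\tau)$, we have found the best delay bound and the best Lyapunov exponent that follow from the gain and the constants $C$ and $D$. The single threshold $\tau_\star$ governs mean-square stability, almost sure stability and mean-square boundedness of the whole class. The systems that prove optimality have large dimension and large Lipschitz constants. The optimal bounds when either of these is prescribed are not determined here.

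\end{document}
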